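\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{An Invariance Principle for the\\ Pareto Depth of Dyads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pareto depth analysis sorts the $n=\binom N2$ vectors of pairwise dissimilarities, or \emph{dyads}, of $N$ samples into Pareto fronts. Its theory treats the dyads as independent, which they are not. We prove an invariance principle for any fixed number of criteria. We assume bounds on the dyad densities, a mild condition on triangles, and the existence of a conditionally independent model with the same law given one sample. A Pareto depth of order $\ell\ge N^\eps$ then has asymptotically the same distribution as in that model, up to an error $N^\eps(1+\ell^2/N)^{1/3}$. We also find two limit laws for the criteria $|\Delta x|$ and $|\Delta y|$. For uniform samples on the two-dimensional torus, the number of fronts has Tracy--Widom fluctuations about $2\sqrt n$, exactly as for independent points, although the dyads obey a linear relation on every triangle. For uniform samples in the square, the depth near a coordinate axis passes from Tracy--Widom to Gaussian fluctuations at depth $N^{3/4}$, where the limit is a convolution of the two laws.
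\end{abstract}

\begin{IEEEkeywords}
Pareto depth, dyads, non-dominated sorting, longest chain, invariance principle, Tracy--Widom distribution
\end{IEEEkeywords}

\section{Introduction}

Hsiao, Xu, Calder and Hero \cite{hsiao2012,hsiao2015} introduced \emph{Pareto depth analysis} (PDA) to detect anomalies under several dissimilarity measures without choosing weights for them. Each pair of training samples yields a \emph{dyad}, the vector of its $K$ dissimilarities. The dyads are sorted into Pareto fronts, and a test sample is scored by the depths of its own dyads. The distribution of these depths is therefore the basic statistical question about the method.

The theorems in \cite{hsiao2015} assume independent points. The authors note that dyads violate this assumption. They suggest that the violation is harmless because any one dyad is independent of nearly all the others, and they support this with simulations of the first front. For deep fronts the matter is less clear. With planar samples, $2N$ real numbers determine all $n=\binom N2$ dyads. With the criteria $|\Delta x|$ and $|\Delta y|$ of \cite{hsiao2015}, two dyads of a triangle determine the third up to finitely many choices. On the torus a longest chain has about $\sqrt2N$ dyads, so it has more dyads than there are samples.

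We show that, under explicit assumptions and up to a small error, the dependence affects Pareto depth only through the law of a dyad given \emph{one} of its two samples. There are three results.
\begin{itemize}
\item The Dyad Invariance Theorem holds for any fixed $K$, under density bounds and a condition on nearly equilateral triangles. It compares the dyads with a conditionally independent array, which we construct for homogeneous models and for boxes of small volume. At depth $\ell$ the precision is about $(1+\ell^2/N)^{1/3}$.
\item For uniform samples on the two-dimensional torus, the total number of fronts obeys the Baik--Deift--Johansson limit law \cite{bdj}, with the centering and scaling of $n$ independent points.
\item For uniform samples in the square, which is the model simulated in \cite{hsiao2015}, we find the limit law of the depth near an axis. The independent model is correct at depths much smaller than $N^{3/4}$. At much larger depths it predicts the wrong order of fluctuations.
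\end{itemize}

Section \ref{related} reviews earlier work. Section \ref{main} gives the assumptions and the invariance theorem, and Section \ref{laws} gives the two limit laws. All proofs are in the Appendix.

\section{Related work}
\label{related}

\subsection{Pareto depth and longest chains}
Pareto depth is the length of a longest chain. For independent uniform points, Bollob\'as and Winkler \cite{bw} found its order in every dimension. Baik et al.~\cite{bdj} found its limit law in the plane. Calder et al.~\cite{ceh} proved a Hamilton--Jacobi limit for non-uniform densities, and Cook and Calder \cite{cook} gave rates. That limit is applied to dyads in \cite{ceh2,abbasi}, but the theorems behind these applications assume independence.

Iwao et al.~\cite{iwao} obtained first-order asymptotics for a different dependent model, the orbits of the doubling map. For sums over pairs, the role of the law given one sample goes back to Hoeffding \cite{hoeffding}. Our invariance theorem is an analogue of his projection for a maximum over chains.

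\subsection{Comparison methods}
We replace dyads one at a time in a smoothed maximum, following Lindeberg's method as developed by Chatterjee \cite{chatterjee}. Suidan \cite{suidan} applied this method to last passage percolation in thin rectangles; see also \cite{baiksuidan,bm}. We need full boxes, and so we smooth with a different temperature at each scale.

Our bound on nearly longest chains plants points and then counts the ways to undo the planting. This is a form of the multi-valued map principle, used for last passage percolation in \cite{dknps}. The repeated decoding was suggested by Razborov's proof of the switching lemma \cite{razborov}. The curvature and change of measure arguments in Lemmas \ref{lem:gaps} and \ref{lem:overlap} adapt ideas from \cite{np,johansson}.

\section{Pareto depth of dyads and its properties}
\label{main}

\subsection{Dyads and depth}
Let $X_1,\dots,X_N$ be i.i.d.\ samples in a measurable space. Let $D_{ij}=(d_1(i,j),\dots,d_K(i,j))\in\R_+^K$ be a symmetric function of $X_i$ and $X_j$. Sort the $n=\binom N2$ dyads into Pareto fronts $\F_1,\F_2,\dots$. A \emph{chain} is a set that is totally ordered coordinatewise.

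Fix a box $Q=[0,z]$, which may depend on $N$. As in \cite{ceh}, the \emph{depth} $U(z)$ is the number of fronts that meet $Q$. It equals the length of a longest chain of dyads in $Q$, and a training dyad located at $z$ lies on the front $\F_{U(z)}$. Its natural scale is
\[\ell=(n|Q|)^{1/K},\]
where $|Q|$ is the volume of $Q$. We make three assumptions, involving a constant $M\ge1$.
\begin{itemize}
\item[(A1)] Given $X_1=x$, the law of $D_{12}$ has a density $f_x\le M$ on $Q$.
\item[(A2)] The density $f=Ef_{X_1}$ is at least $1/M$ on $Q$.
\item[(A3)] There is a set $\Z\ni0$ of at most $M$ real numbers with the following property. For a criterion $l$ and $\theta>0$, consider the event that $D_{23}\in Q$ and that $d_l(1,3)$ and $d_l(2,3)$ are within $\theta$ of $d_l(1,2)$. The law of $(D_{12},D_{13})$, restricted to this event, has density at most $M\theta/\mathrm{dist}(y_l,\Z)$ at $(y,y')\in Q^2$.
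\end{itemize}
Assumption (A3) says that nearly equilateral triangles are rare, except near finitely many side lengths. The criteria need not be metrics.

A \emph{decoupled version} of the dyads is an array $(D'_{ij})$ whose entries are independent given the samples, and which has two further properties. First, the conditional law of $D'_{ij}$ is a fixed symmetric function of $(X_i,X_j)$, with density at most $M^3$ on $Q$. Second, given only $X_1=x$, the density of $D'_{12}$ on $Q$ is $f_x$. We write $U'(z)$ for the depth in this array.

If $f_x=f$ for all $x$, we can take the $D'_{ij}$ to be i.i.d.\ copies of $D_{12}$, independent of the samples. If $|Q|\le M^{-3}$, we can give $D'_{ij}$ the conditional density
\begin{equation}\label{eq:dec}
f_{X_i}(y)f_{X_j}(y)/f(y),\qquad y\in Q,
\end{equation}
and put the remaining mass outside $Q$.

\subsection{Examples}
\emph{The cube.} Let the samples be uniform on $[0,1]^K$, and let $d_l$ be the absolute difference of the $l$th coordinates. Of three distances on a line, one is the sum of the other two. The event in (A3) therefore forces $d_l(1,2)\le2\theta$. All three assumptions hold, with $\Z=\{0\}$, if the $z_l$ are bounded away from $1$.

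\emph{The torus.} Let the samples be uniform on $(\R/2\mathbb Z)^K$, and let $d_l$ be the distance on the $l$th circle. Then $f_x=1$ on $[0,1]^K$. Three distances satisfy either the relation above or the relation that their sum is $2$. So the event in (A3) forces $d_l(1,2)$ to be within $2\theta$ of $\Z=\{0,2/3\}$.

\emph{Euclidean criteria.} Let the samples have any bounded density on $\R^{\nu_1}\times\dots\times\R^{\nu_K}$. Let $d_l$ be the distance in the $l$th factor raised to the power $\nu_l$, which does not change the fronts. Polar coordinates give (A1). The density of $X_1-X_2$ is continuous and positive at $0$, so (A2) holds for $z$ in a fixed neighborhood of $0$. For small $\theta/y_l$, the event in (A3) is empty if $\nu_l=1$. Otherwise it confines the angle at $X_1$ to an interval of length $O(\theta/y_l)$. This gives (A3).

\subsection{The invariance principle}
Our main result compares the two depths.

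\begin{theorem*}[Dyad Invariance Theorem]
Assume (A1)--(A3), and let $(D'_{ij})$ be a decoupled version of the dyads. For every $\eps>0$ there is $C=C(K,M,\eps)$ such that, for $N^\eps\le\sigma\le\ell$ and all $u\in\R$,
\[P(U(z)\le u)\le P(U'(z)\le u+\sigma)+CN^\eps\frac{\ell^2}{N\sigma^3}.\]
The same inequality holds with $U$ and $U'$ exchanged.
\end{theorem*}

Here and below $K\ge2$. By (A2) we have $\ell=O(N^{2/K})$. The precision is thus $N^\eps$ for $K\ge4$, and at worst $N^{1/9+\eps}$ for $K=3$. For $K=2$ it is finer than the fluctuation scale $\ell^{1/3}$ of independent points whenever $N^c\le\ell\le N^{1-c}$ for some $c>0$.

\section{Limit laws for two criteria}
\label{laws}

Let $\chi$ have the GUE Tracy--Widom distribution. If $L_j$ is the length of a longest chain among $j$ independent uniform points in a square, then $(L_j-2\sqrt j)/j^{1/6}$ converges to $\chi$ in distribution and with all moments \cite{bdj}.

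The total number of fronts has $\ell\asymp N$, which the invariance theorem just fails to resolve. We close this gap by showing that nearly longest chains have little overlap with their own translates and reflections.

\begin{theorem}\label{thm:torus}
Let the samples be uniform on $(\R/2\mathbb Z)^2$, with the two coordinate distances as criteria. The total number $U(1,1)$ of Pareto fronts of the dyads satisfies
\[\frac{U(1,1)-2\sqrt n}{n^{1/6}}\longrightarrow\chi\quad\text{in distribution}.\]
\end{theorem}

In the square, $f_x$ depends on $x$, and the dependence becomes visible.

\begin{theorem}\label{thm:square}
Let the samples be uniform on $[0,1]^2$, with criteria $|\Delta x|$ and $|\Delta y|$. Fix $z_2\in(0,1)$ and $\eps>0$, and let $N^{-2+\eps}\le z_1\le N^{-\eps}$. Let $\tau>0$ be the ratio of the standard deviation to the mean of $\min(V,z_2)+\min(1-V,z_2)$, for $V$ uniform on $[0,1]$. Set
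\[\lambda=n(2z_1-z_1^2)(2z_2-z_2^2),\qquad\beta_N=2\tau\lambda^{1/3}N^{-1/2}.\]
Let $\xi$ be standard normal and independent of $\chi$. Then, in distribution,
\begin{align*}
\frac{U(z)-2\sqrt\lambda}{\lambda^{1/6}}&\longrightarrow\chi+\beta\xi&&\text{if }\beta_N\to\beta<\infty,\\
\frac{U(z)-2\sqrt\lambda}{\beta_N\lambda^{1/6}}&\longrightarrow\xi&&\text{if }\beta_N\to\infty.
\end{align*}
\end{theorem}

Independent dyads would give $\chi$ throughout this range. The transition occurs at $z_1\asymp N^{-1/2}$, where the depth has order $N^{3/4}$. PDA evaluates depths near the axes, since the dyad joining a test sample to its $k$th nearest neighbor in the first criterion has first coordinate of order $k/N$. The transition thus corresponds to $k\asymp\sqrt N$.

\section{Conclusion}
Under (A1)--(A3), the Pareto depth of dyads can be computed from any decoupled version, with an explicit error. For two coordinate criteria, independent points give the exact limit law of the number of fronts on the torus. Near an axis of the square they give the right law only below depth $N^{3/4}$. These results concern the depth at a deterministic point. The joint law of the several depths that enter an anomaly score is a natural next problem, as is the extension of Theorem \ref{thm:torus} to all homogeneous criteria.

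\appendix
We first bound the set of nearly longest chains and construct a smooth approximation to the depth. We then prove the three theorems.

\subsection{Notation and preliminary results}
Rescale the axes so that $Q=[0,\ell]^K$. Distances and diameters use the $1$-norm, so diameters add along a chain. For $t\in[0,1]$, let $Y_{ij}$ equal $D_{ij}$ with probability $t$ and $D'_{ij}$ otherwise, using independent coins. We call the samples \emph{vertices}, the pairs \emph{edges}, and $Y_{ij}$ the \emph{point} of the edge $ij$. It is a function of $X_i$, $X_j$ and an independent variable attached to the edge. The configuration $\omega$ consists of the points in $Q$, together with their edges.

Given one endpoint, a point has density at most $M/n$ on $Q$. Its unconditional density is at least $1/(Mn)$. Removing leaves one at a time shows that the points of a forest with $j$ edges have
\begin{equation}\label{eq:forest}
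\text{joint density at most }(M/n)^j\text{ on }Q^j.
\end{equation}

An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $p$, it fails with probability at most $N^{-p}$ for large $N$. We write $\zeta\prec b$ if $\zeta\le N^\eps b$ w.o.p.\ for every $\eps>0$. Constants may depend on all fixed parameters. Estimates are uniform in $t$, $z$ and the deterministic sets involved, and they remain valid with $N+O(1)$ vertices.

Fix a grid of mesh $g\in(N^{-4}/2,N^{-4}]$, with $\ell/g$ a power of two. There are at most $N^{11K}$ \emph{grid boxes}, meaning boxes with corners on the grid. A \emph{slab} is the region between two adjacent parallel grid hyperplanes. Let $\eta$ be a fixed power $N^{-\eps'}$ with $0<\eps'<1$. The \emph{cross} of $x$ is the set of $y\in Q$ with $\prod_l|y_l-x_l|\le\eta$.

\begin{lemma}\label{lem:reg}
For all $p$ and $\eps'$ there is $m$ such that the following hold with probability at least $1-N^{-p}$. Every slab and every cross contains at most $m$ points. There is no sequence of $m$ distinct points in which each lies in the cross of its predecessor.
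\end{lemma}
\begin{proof}
The cross of $x$ lies in the cross with parameter $2\eta$ of the nearest grid point. Such a cross, like a slab, has volume at most $\eta^{1/2}$. So we count sequences of $m$ distinct edges in which each point after the first falls in a set of volume at most $\eta^{1/2}$ determined by the earlier points. An edge with no new endpoint has $O(1)$ choices. An edge with a new endpoint has $O(n)$ choices and conditional probability at most $M\eta^{1/2}/n$. At least $\sqrt{m/2}$ edges have a new endpoint. The expected count is therefore at most $Cn\eta^{(\sqrt{m/2}-1)/2}$. Take $m$ large and sum over the grid.
\end{proof}

Let $L(B)=L(B;\omega)$ be the length of a longest chain in a box $B=[a,a']$. A unit cube is covered by $O(1/\eta)$ crosses, so it contains $\prec1$ points. Hence, for all boxes at once,
\begin{equation}\label{eq:linear}
L(B)\prec1+\mathrm{diam}\,B.
\end{equation}

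A \emph{geodesic} is a chain that is longest in the box spanned by its ends. Consecutive points of a geodesic again form a geodesic. A chain $\gamma$ in $B$ is \emph{$k$-optimal} if its length is at least $L(B)-k$. Its \emph{gaps} are the boxes spanned by consecutive terms of the sequence $a,\gamma,a'$. Let $R_k(B)=R_k(B;\omega)$ be the union of the gaps of all $k$-optimal chains. Thus $x\in B$ lies in $R_k(B)$ exactly when
\[L([a,x])+L([x,a'])-\ind\{x\in\omega\}\ge L(B)-k.\]
For a set $V$, put $S(V)=|V|+\#(\omega\cap V)$.

Two configurations, one containing the other, are \emph{$\kappa$-close on $B$} if their values of $L$ differ by at most $\kappa$ on every box inside $B$. The last display then gives, in either order of the two,
\begin{equation}\label{eq:stable}
R_k(B;\omega)\subset R_{k+2\kappa}(B;\omega').
\end{equation}

\subsection{Nearly longest chains}
\begin{proposition}\label{prop:near}
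(a) For every $p$ there is $m$ such that, with probability at least $1-N^{-p}$, no vertex belongs to $m$ edges of a geodesic of diameter at most $N^{3/4}$.

(b) For fixed $k$ and grid boxes $B$ of diameter at most $N^{3/4}$, we have $S(R_k(B))\prec1+L(B)$.
\end{proposition}

The proof uses two lemmas. For the first, fix $k$ and $m$. Given a set $W$ of vertices and $m$ edges that meet $W$, let $\omega^\circ$ be the configuration left after deleting $W$ and all endpoints of these edges. Call $W$ \emph{generic} if there is no choice of such edges and of a grid box $B$ for which all $m$ points lie in $R_k(B;\omega^\circ)$ and $|R_k(B;\omega^\circ)|\le N^{4/5}$.

\begin{lemma}\label{lem:generic}
A fixed set $W$ of bounded size is non-generic with probability at most $CN^{11K-\sqrt{m/2}/5}$.
\end{lemma}
\begin{proof}
A spanning forest of the $m$ edges has $j\ge\sqrt{m/2}$ edges. Each component meets $W$, so at most $j$ vertices lie outside $W$. For given $j$ there are thus $O(N^j)$ choices of the edges. Their points are independent of $\omega^\circ$. By \eqref{eq:forest}, each choice of edges and box has probability at most $(MN^{4/5}/n)^j$.
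\end{proof}

For the second lemma, fix $B$, $k$ and $\eta$. Call $x$ \emph{free} if some gap of a $k$-optimal chain contains a box $[x,x']$ of volume $2^{-K}\eta$, and choose one such $x'$. If $G$ is the set of all free locations, then on the event of Lemma \ref{lem:reg},
\begin{equation}\label{eq:free}
S(R_k(B))\le C(1+|G|/\eta).
\end{equation}
To see this, start from a point of $\omega\cap R_k(B)$ and move up a $k$-optimal chain through it. Within $m$ steps we reach $a'$ or a point $y$ that begins a gap of volume greater than $\eta$. Each step before that stays in a cross, so each destination is reached from $O(1)$ starting points. The gap at $y$ contains a box $[y,y+v]$ of volume $\eta$, and all of $[y,y+v/2]$ is free. These smaller boxes overlap at most $m$-fold, by the bound on crosses. This bounds the number of points. Finally, a non-free $x\in R_k(B)$ lies in the cross of the upper corner of its gap, and crosses have volume at most $1$.

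Now let $G$ be any set of free locations determined by $\omega$. Add $q$ \emph{clusters}, each consisting of $k+1$ disjoint pairs of new vertices. Let $\mathcal P$ be the event that in every cluster the points of these pairs satisfy
\[y_0\in G,\qquad y_0\le y_1\le\dots\le y_k\le y_0'.\]
Conditionally on the old variables,
\begin{equation}\label{eq:plant}
P(\mathcal P\mid\text{old})\ge c\big(|G|\eta^kn^{-k-1}\big)^q.
\end{equation}
The \emph{planted law} is the law given the old variables and $\mathcal P$. We call the edges of these pairs \emph{planted}, and edges between new and old vertices \emph{stray}. For a nonempty set $I$ of clusters, let $\omega^I$ be the configuration on the old vertices and those of $I$. A cluster fits in a gap of a $k$-optimal chain, so
\begin{equation}\label{eq:gain}
L(B;\omega^I)>L(B;\omega).
\end{equation}

The first vertices of the pairs form one \emph{group}, and the second vertices form another. Given the planted points, the pairs are independent, and each new sample has density at most $M^2$ with respect to its usual law. So each group, taken alone, has bounded density with respect to fresh vertices. Consider an event of probability at most $N^{-p-1}$ that concerns the old vertices and one fresh group. By Markov's inequality it has planted probability $O(1/N)$, unless the old variables lie in an exceptional set of probability $N^{-p}$. This set does not depend on $B$ or $G$. In particular, outside such a set there is a constant $m'$ for which, with planted probability $1-o(1)$, no cross contains more than $m'$ old and new points.

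A \emph{list rule} selects at most $b$ edges from any configuration, without using the names of the vertices. Planting \emph{succeeds} if the bound $m'$ holds and the list of every $\omega^I$ contains a planted edge.

\begin{lemma}\label{lem:plant}
Let $\mathcal E$ be the event that the planted probability of success is at least $1/2$. Then
\[P\big(\mathcal E,\ |G|>b\eta^{-k-1}\big)\le C\eta^q.\]
\end{lemma}
\begin{proof}
Fix a configuration on $N+2q(k+1)$ vertices. We count the ordered choices of new vertices for which $\mathcal P$ holds and planting succeeds. There are at most $b$ choices for a listed planted edge. The other planted points of its cluster lie in its cross, so they have $O(1)$ choices. Delete the vertices of this cluster and repeat. This gives at most $Cb^q$ choices in all.

By exchangeability, $\mathcal P$ and success occur together with probability at most $Cb^qN^{-2q(k+1)}$. Comparing with \eqref{eq:plant} gives $E(\ind_{\mathcal E}|G|^q)\le C(b\eta^{-k})^q$. Markov's inequality completes the proof.
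\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:near}]
Fix $p$ and $0<\eps<0.004$. We discard a bounded number of events, each of probability at most $N^{-p-1}$. Choose $m$ so large that, outside such events, any $2K$ slabs contain fewer than $m$ points, every single vertex is generic, and each planted group used below is generic with planted probability $1-o(1)$. The exponent in Lemma \ref{lem:generic} involves neither $k$ nor $|W|$, so $m$ can be chosen before these. Put
\[m_1=6Km,\qquad k_*=3m+2(m+1)m_1.\]
Genericity will refer to the parameters $k_*$ and $m$. Fix any $k_0\ge2k_*$. We prove two statements by induction on $s=g,2g,4g,\dots$, stopping once $s\ge N^{3/4}$.
\begin{itemize}
\item[(i)] No vertex belongs to $m$ edges of a geodesic of diameter at most $s$.
\item[(ii)] Grid boxes of diameter at most $3Ks$ satisfy $|R_{k_0}(B)|\le N^{4/5}$.
\end{itemize}
Both hold for $s=g$. Assume them for $s$, and let $B$ be a grid box of diameter at most $6Ks$. Cutting a geodesic into $6K$ pieces shows that deleting $j$ vertices gives a configuration $jm_1$-close to $\omega$ on any such box.

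\emph{Step 1: planting changes $L$ by a bounded amount.} Suppose both groups are generic, and add all stray points to $\omega$. We claim that a geodesic of diameter at most $s$ then has fewer than $2m$ stray points. If not, take a part of it with exactly $2m$, and let $B'$ be the smallest grid box containing that part. Its diameter is at most $3Ks$. The old points of the part form a $3m$-optimal chain of $\omega$ in $B'$. So the stray points lie in $R_{3m}(B';\omega)$.

Choose $m$ of these stray edges that meet the same group, and delete their old endpoints from $\omega$ to get $\omega^\circ$. By \eqref{eq:stable},
\[R_{3m}(B';\omega)\subset R_{k_*}(B';\omega^\circ)\subset R_{k_0}(B';\omega).\]
By (ii), this contradicts genericity. The claim follows. Hence, with planted probability $1-o(1)$, every $\omega^I$ is $\kappa$-close to $\omega$ on $B$, where
\[\kappa=12Km+2q^2(k+1)^2.\]
The second term accounts for the edges between new vertices.

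\emph{Step 2: a recursion.} Let $G$ be the set of all free locations, and put $k'=k+4\kappa$. The planted mean of the number of stray points in $R_{k'}(B;\omega)$ is at most $C|R_{k'}(B)|/N$. So with planted probability at least $3/4$, no new vertex has more than
\[m_2=\lceil C'(1+|R_{k'}(B)|/N)\rceil\]
edges with points in that set.

Use the following list rule. Take the longest chain in $B$ that is lexicographically first by the locations of its points. For each endpoint of each of its edges, list the edges at that vertex whose points lie in $R_{k+2\kappa}(B)$, provided there are at most $m_2$ of them. By \eqref{eq:gain}, the chain chosen in $\omega^I$ uses a new vertex. Its planted edge is listed, because
\[R_k(B;\omega)\subset R_{k+2\kappa}(B;\omega^I)\subset R_{k'}(B;\omega).\]
Planting therefore succeeds with probability at least $1/2$, with lists truncated at $b=2(L(B)+\kappa)m_2$.

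Take $\eta=N^{-\eps/(k+3)}$. Apply Lemma \ref{lem:plant} to each of the polynomially many values of $B$, $b$ and $m_2$, with $q$ large enough for a union bound. Together with \eqref{eq:free}, this gives
\begin{equation}\label{eq:rec}
S(R_k(B))\le N^\eps(1+L(B))\big(1+|R_{k'}(B)|/N\big).
\end{equation}

We use \eqref{eq:rec} for the six constants $k_0,k_1=k_0',\dots,k_5=k_4'$, none of which depends on $s$. By \eqref{eq:linear} we may assume that $N^\eps(1+L(B))\le N^{0.76}$. Starting from $|Q|\le CN^2$, five applications give $|R_{k_1}(B)|\le N$. The sixth gives
\begin{equation}\label{eq:final}
S(R_{k_0}(B))\le2N^\eps(1+L(B))\le N^{4/5}.
\end{equation}
This proves (ii) for $2s$.

\emph{Step 3: degrees.} Suppose a geodesic of diameter at most $2s$ has $m$ edges at one vertex. Let $B$ be the smallest grid box containing it. The $m$ points lie in $R_m(B;\omega)$. Deleting the $m+1$ endpoints gives a configuration $\omega^\circ$ with
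\[R_m(B;\omega)\subset R_{k_*}(B;\omega^\circ)\subset R_{k_0}(B;\omega).\]
By \eqref{eq:final}, the vertex is not generic. This contradiction proves (i) for $2s$ and completes the induction.

Part (a) follows from (i). Part (b) follows from \eqref{eq:final}, since $p$, $\eps$ and $k_0\ge2k_*$ were arbitrary.
\end{proof}

\subsection{Smoothing the depth}
We may assume $\sigma^3\ge\ell^2/N$ in the invariance theorem, which is trivial otherwise. Let $H$ be the largest integer with $2^H\le\sigma/\log^4N$, and from now on put $s=K\ell/2^H$. Since $\ell=O(N)$,
\begin{equation}\label{eq:s}
1\le s\le C(\ell/\sigma)\log^4N\le N^{3/4}.
\end{equation}

The $i$th \emph{cut} is the hyperplane $x_1+\dots+x_K=is$. A \emph{block} of \emph{layer} $i$ is a grid box whose lower corner is on cut $i$ and whose upper corner is on cut $i+1$. Let $\B_i$ be the set of these blocks. Given a vector $y=(y_B)$ indexed by the blocks, put $\Lambda_0(a,a')=y_{[a,a']}$. For grid points $a\le a'$ on cuts $i2^h$ and $(i+1)2^h$, define
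\begin{gather*}
\Lambda_h(a,a')=T_h\log\sum_v e^{G_v/T_h},\qquad T_h=2^h\log N,\\
G_v=\Lambda_{h-1}(a,v)+\Lambda_{h-1}(v,a').
\end{gather*}
Here $v$ runs over the grid points of $[a,a']$ on the middle cut. Write $\Lambda(y)$ for the value of $\Lambda_H$ between the extreme corners of $Q$, and put $y(\omega)=(L(B;\omega))_B$.

Replacing every smoothed maximum by a maximum changes $\Lambda$ by at most $C\sum_h2^{H-h}T_h\log N$. At $y(\omega)$, the resulting maximum is at most $L(Q)$. Conversely, round a longest chain down to the grid and complete it to an increasing nearest-neighbor grid path. Forcing the chain through the point where this path meets a cut loses only points in $K$ slabs. So, with probability at least $1-N^{-10}$,
\begin{equation}\label{eq:approx}
|\Lambda(y(\omega))-L(Q)|\le C2^H\log^3N\le\sigma/3.
\end{equation}

Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Put
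\begin{gather*}
\Phi(y)=\varphi\big((\Lambda(y)-u)/\sigma\big),\qquad F(\omega)=\Phi(y(\omega)),\\
\nabla_xF(\omega)=F(\omega\cup\{x\})-F(\omega).
\end{gather*}

The distance between two blocks is the distance between their lower corners. Let $w(B_1,\dots,B_j)$ be the maximum, over trees on $\{1,\dots,j\}$, of the product of $(1+\mathrm{dist}(B_i,B_{i'})/s)^{-1}$ over the edges $ii'$ of the tree. For an array $A$ indexed by $j$ blocks, define the norm
\[\|A\|=\max_{i_1}\sum_{B_1\in\B_{i_1}}\cdots\ \max_{i_j}\sum_{B_j\in\B_{i_j}}\frac{|A(B_1,\dots,B_j)|}{w(B_1,\dots,B_j)}.\]

\begin{lemma}\label{lem:smooth}
Fix $\kappa$ and $j\le4$. Every configuration $\omega^\circ$ determines a symmetric array $A\ge0$ with $\|A\|\le C/\sigma$ and the following property. Put $R(B)=R_{2\kappa}(B;\omega^\circ)$. If $\omega'\supset\omega^\circ$ and $\omega'\cup\{x_1,\dots,x_j\}$ is $\kappa$-close to $\omega^\circ$ on every block, then
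\begin{multline*}
|\nabla_{x_1}\cdots\nabla_{x_j}F(\omega')|\\
\le\sum_{B_1,\dots,B_j}A(B_1,\dots,B_j)\prod_i\ind\{x_i\in R(B_i)\}.
\end{multline*}
\end{lemma}
\begin{proof}
Put $y^\circ=y(\omega^\circ)$. For a function of $y$, let $\partial^j_*$ denote the array of suprema of its absolute $j$th partial derivatives over $\|y-y^\circ\|_\infty\le\kappa$. Let $\alpha_j(h)$ be the maximum of $\|\partial_*^j\Lambda_h(a,a')\|$ over $a$ and $a'$. Then $\alpha_j(0)\le1$. The two terms of $G_v$ depend on different layers, so $\|\partial_*^jG_v\|\le\alpha_j(h-1)$.

Let $\mu_v(y)$ be the probability weights proportional to $e^{G_v/T_h}$. Since $|G_v(y)-G_v(y^\circ)|\le2^h\kappa$, we have
\[\mu_v(y)\le e^{2\kappa/\log N}\mu_v(y^\circ).\]
A $j$th derivative of $\Lambda_h$ is a sum over the partitions $\pi$ of $\{1,\dots,j\}$. The term of $\pi$ is $T_h^{1-|\pi|}$ times the joint cumulant, under $\mu$, of the derivatives $\partial_JG_v$ with $J\in\pi$. This cumulant is a fixed linear combination of averages of $\prod_J\partial_JG_{v_J}$, in which any two of the $v_J$ are either equal or independent.

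All blocks involved lie in $[a,a']$. Joining the trees of the parts therefore gives
\[w(B_1,\dots,B_j)\ge2^{-(h+1)(|\pi|-1)}\prod_{J\in\pi}w(B_i:i\in J).\]
Nested sums and maxima factor over products of nonnegative functions of disjoint sets of variables. It follows that
\[\alpha_j(h)\le e^{\frac{2\kappa}{\log N}}\alpha_j(h-1)+\frac C{\log N}\Big(1+\sum_{i<j}\alpha_i(h-1)\Big)^j.\]
Since $H=O(\log N)$, induction on $j$ gives $\alpha_j(h)\le C$ for all $h\le H$. The chain rule and the same inequality for $w$ now give
\[\|\partial_*^j\Phi\|\le C\sum_\pi\sigma^{-|\pi|}2^{H(|\pi|-1)}\le C/\sigma.\]

Interpolate multilinearly between the vectors $y(\omega'\cup J)$, for $J\subset\{x_1,\dots,x_j\}$, to get $y(\theta)$ on $[0,1]^j$. It stays within $\kappa$ of $y^\circ$. The iterated difference equals
\[\int_{[0,1]^j}\partial_{\theta_1}\cdots\partial_{\theta_j}\Phi(y(\theta))\,d\theta.\]
The derivatives of $y_B(\theta)$ are bounded. If $y_B(\theta)$ depends on $\theta_i$, then $x_i$ lies on a longest chain in $B$ for one of these configurations, so $x_i\in R(B)$ by \eqref{eq:stable}.

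By the chain rule we may therefore take $A=C\sum_\pi A_\pi$. Here $A_\pi$ vanishes unless the blocks in each part of $\pi$ coincide, and it then equals $\partial_*^{|\pi|}\Phi$ at those blocks. Repeating a block does not increase the norm, so $\|A\|\le C/\sigma$.
\end{proof}

For layers $i_1,\dots,i_j$, let $\bar w(i_1,\dots,i_j)$ be the product of $(1+\text{spacing})^{-1}$ over the consecutive spacings of the sorted indices. Then $w\le\bar w$, and dropping an index does not decrease $\bar w$. For $j\le4$,
\begin{equation}\label{eq:sum}
\sum\bar w\le C2^H\log^3N\le C\sigma,\quad\text{so}\quad\sum A\le C.
\end{equation}

\subsection{Proof of the Dyad Invariance Theorem}
By \eqref{eq:approx}, it suffices to bound $\frac d{dt}EF(\omega)$. For a set $\mathcal S$ of edges other than $12$, let $\omega_{\mathcal S}$ consist of their points, and put
\[\Gamma(\mathcal S)=(\nabla_{D_{12}}-\nabla_{D'_{12}})F(\omega_{\mathcal S}).\]
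By symmetry, the derivative equals $nE\Gamma(\mathcal S)$ with $\mathcal S$ the set of all edges other than $12$.

If $\mathcal S$ has no edge at vertex $1$, then $E\Gamma(\mathcal S)=0$, because $D_{12}$ and $D'_{12}$ have the same law on $Q$ given $X_2$. The same holds for vertex $2$. Add the edges at $1$ one at a time, and likewise those at $2$. Telescoping twice gives
\begin{equation}\label{eq:tele}
\frac d{dt}EF(\omega)=n\sum_{k,k'\ge3}E\,\nabla_{Y_{1k}}\nabla_{Y_{2k'}}\Gamma(\mathcal S_{kk'}).
\end{equation}
Here $\mathcal S_{kk'}$ consists of the edges that avoid $\{1,2\}$, the edges $1i$ with $3\le i<k$, and the edges $2i$ with $3\le i<k'$.

Each term consists of two iterated differences of $F$ along the points $x_1,\dots,x_j$ of a small graph. Let $\omega^\circ$ be obtained by deleting the vertices of this graph. It is independent of the $x_i$. By Proposition \ref{prop:near}(a), Lemma \ref{lem:smooth} applies with a constant $\kappa$, except with probability $N^{-10}$. Up to $O(N^{-10})$, the mean absolute value of each difference is therefore at most
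\begin{equation}\label{eq:term}
E\sum A(B_1,\dots,B_j)\,P\big(x_i\in R(B_i)\text{ for all }i\mid\omega^\circ\big).
\end{equation}
By Proposition \ref{prop:near}(b) and \eqref{eq:linear}, we have $|R(B)|\prec s$.

\emph{Paths.} If $k\ne k'$, the graph is a path with three edges. By \eqref{eq:forest} and \eqref{eq:sum}, the quantity \eqref{eq:term} is $\prec(s/n)^3$. These terms contribute $\prec s^3/N^2$ to \eqref{eq:tele}.

\emph{Triangles.} Let $k=k'$. Let $\Delta$ be $s$ plus the diameter of $\{x_1,x_2,x_3\}$. Put $\rho(x)=\max_l\mathrm{dist}(x_l,\Z_l)$, where $\Z_l$ is the image of $\Z$ under the rescaling of axis $l$. In any order of the three points, the law of $(x_1,x_2)$ restricted to $\{x_3\in Q,\ \Delta\le\theta\}$ has density at most
\begin{equation}\label{eq:tri}
Cn^{-2}\min(1,\theta/\rho(x_1)).
\end{equation}
If all three points are dyads, this follows from (A3) and \eqref{eq:forest}. If one comes from $D'$, their joint density is $O(n^{-3})$, and \eqref{eq:tri} follows because $\rho\le\ell$.

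Since $A$ is symmetric, we may assume that $B_1$ and $B_2$ are the closest two of the blocks. If $x_i\in B_i$ for all $i$, then
\begin{equation}\label{eq:w}
w(B_1,B_2,B_3)\le\frac C{1+|i_1-i_2|}\cdot\frac s\Delta.
\end{equation}
Only one layer contains $x_3$. The sum of $A/w$ over the blocks $B_3\ni x_3$ is thus at most
\[A'(B_1,B_2)=\max_i\sum_{B_3\in\B_i}A/w,\]
and $A'$ sums to at most $C/\sigma$ over any two layers. Summing \eqref{eq:tri} over dyadic values of $\theta$ gives
\[E\Big(\frac s\Delta;\ x_1\in R(B_1),\,x_2\in R(B_2)\ \Big|\ \omega^\circ\Big)\prec\frac{s^2}{n^2}\,e_{i_1},\]
where $e_i$ is the supremum of $\min(1,s/\rho)$ over layer $i$. The set $\prod_l\Z_l$ has bounded size, so $\sum_ie_i=O(\log N)$. Hence \eqref{eq:term} is $\prec\sigma^{-1}(s/n)^2$, and the triangles contribute $\prec s^2/(N\sigma)$.

By \eqref{eq:s} and $\ell=O(N)$, both contributions are $\prec\ell^2/(N\sigma^3)$. This quantity is at least $cN^{-2}$, so it absorbs the exceptional probabilities. Integrating over $t$ completes the proof. \hfill$\square$

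\subsection{Proof of Theorem \ref{thm:torus}}
Now $K=2$, $\ell=\sqrt n$, and the $D'_{ij}$ are i.i.d.\ uniform. The points of any forest are i.i.d.\ uniform on $Q$. Put
\[\delta=\tfrac1{5000},\quad\sigma=N^{1/3-\delta/4},\quad d=N^{2\delta},\quad r=N^{1/25}.\]
The bounds \eqref{eq:s} still hold, so the smoothing and \eqref{eq:term} remain available. Four lemmas will save a factor $N^{-\delta}$ on graphs with a cycle.

\begin{lemma}\label{lem:poisson}
Fix $V\subset Q$ of area at most $N^{1/10}$ and a property of finite subsets of $V$.

(a) For $t=0$, the property holds w.o.p.\ for $\omega\cap V$ if and only if it holds w.o.p.\ for the unit Poisson process on $V$.

(b) In that case, for every $p$ there is $m$ such that the following holds for all $t$. With probability at least $1-N^{-p}$, the set $\omega\cap V$ has the property after the deletion of at most $m$ points.
\end{lemma}
\begin{proof}
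Enlarge $V$ to have area $N^{1/10}$. Counts above $2|V|$ are negligible in both models of (a). For smaller counts the binomial and Poisson probabilities agree up to a constant factor. This proves (a).

For (b), consider the graph of edges whose points lie in $V$. A forest with $j$ edges, each of whose components has at least two edges, has at most $3j/2$ vertices. The expected number of these in the graph is $O(N^{-2j/5})$. So for large $m$, at most $m$ edges are non-isolated, except with probability $N^{-p-4}$.

Let $\zeta_i$ count the edges of the graph from $i$ to earlier vertices. Its mean given the past is $(i-1)|V|/n$, and these means sum to $|V|$. Truncate each $\zeta_i$ at $m$. By Markov's inequality this changes the sum of the conditional means by at most $1$, except with probability $N^{-p-2}$. Freedman's inequality \cite{freedman} says that a martingale with increments bounded by $m$ and conditional variance at most $v$ deviates by $x$ with probability at most $2\exp(-x^2/(2v+2mx))$. Here $v=m|V|$. So the number $j$ of isolated edges is $|V|+O(\sqrt{|V|\log N})$, except with probability $N^{-p-1}$. The Poisson count takes each such value with probability at least $N^{-C}$.

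Fix a matching with $j\le2|V|$ edges. Condition on all variables that do not involve its vertices, and on its points lying in $V$. These points are then i.i.d.\ uniform on $V$. Every other edge meeting the matching still has a uniform point in $Q$. The probability that one of those lies in $V$ is at most $2jN|V|/n\le1/2$. Therefore, given the set of isolated edges, the law of their points is at most twice the i.i.d.\ law. The isolated points thus lack the property with probability at most $N^{-p-1}$ plus $2N^C$ times the Poisson probability of failure.
\end{proof}

We deduce that, for all boxes at once,
\begin{equation}\label{eq:lln}
\big|L(B)-2|B|^{1/2}\big|\prec1+|B|^{1/6}+N^{-1/30}|B|^{1/2}.
\end{equation}
For $|B|\le N^{1/10}/2$, the bound holds without its last term. This follows from the moment convergence in \cite{bdj}, Lemma \ref{lem:poisson}, and rounding to the grid. Map a larger box to a square by an area-preserving scaling of the axes. For the lower bound, concatenate chains in squares of side at most $N^{1/20}/2$ along the diagonal. For the upper bound, cut the polygonal line through a longest chain into pieces of diameter at most $N^{1/20}$, and use $2|B'|^{1/2}\le\mathrm{diam}\,B'$. In both cases $O(|B|^{1/2}N^{-1/20})$ pieces suffice, and each has error $\prec N^{1/60}$.

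\begin{lemma}\label{lem:gaps}
Fix $k$. W.o.p., in every block of area at least $s^2N^{-2\delta}$, all gaps of all $k$-optimal chains have diameter at most $d$.
\end{lemma}
\begin{proof}
Scale the block to a square of the same area. This distorts lengths by at most $N^\delta$. Bisect the polygonal line through the chain and the two corners repeatedly, until the pieces have diameter between $N^{\delta/2}$ and $2N^{\delta/2}$. The chain is $k$-optimal in the box spanned by any piece.

Suppose a piece has displacement $T(\alpha,1-\alpha)$, and its halves have parameters $\alpha\pm\beta$. The second derivative of $\sqrt{\alpha(1-\alpha)}$ is at most $-2$. So the sum of $2|B'|^{1/2}$ over the halves falls short of its value for the whole piece by at least $2T\beta^2$. By \eqref{eq:lln} and $k$-optimality,
\[\beta^2\prec T^{-2/3}+N^{-1/30}.\]
Summing over $O(\log N)$ generations gives $\alpha=1/2+o(1)$ for every final piece. By \eqref{eq:lln}, its box has $L>k+2$, so the piece has a point of the chain in its interior. The gaps therefore have diameter at most $4N^{\delta/2}N^\delta\le d$ before scaling.
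\end{proof}

Let $\tilde R_k(B)$ be the union of the gaps of those $k$-optimal chains whose gaps all have diameter at most $(k+1)d$. If we delete $m$ points, the old set $\tilde R_k(B)$ lies in the new set $\tilde R_{(k+1)(m+1)}(B)$.

\begin{lemma}\label{lem:local}
Fix a set $V$, a number $b\ge1$, and a grid box $B$ of diameter at most $N^{3/4}$. Suppose that for every constant $C$, and with $N+O(1)$ vertices, every longest chain in $B$ has $\prec b$ points within distance $Cd$ of $V$. Then $S(\tilde R_k(B)\cap V)\prec b$ for fixed $k$.
\end{lemma}
\begin{proof}
Define free locations using only the chains in the definition of $\tilde R_k$. The proof of \eqref{eq:free} then moves each location by at most $Cd$. So $S(\tilde R_k(B)\cap V)\le C(1+|G|/\eta)$, where $G$ is the set of free locations within $Cd$ of $V$. We may assume $|G|\ge1$. Plant clusters in $G$.

By Step 1 of the proof of Proposition \ref{prop:near}, every $\omega^I$ is $\kappa$-close to $\omega$ on $B$ with planted probability $1-o(1)$. Its longest chains then lie in $R_{2\kappa}(B;\omega)$, which has area at most $N^{4/5}$ w.o.p. There are $O(N)$ new edges that are not planted. Given the planted points, the endpoints of such an edge are independent, so its point has density $O(1/n)$. With planted probability $1-o(1)$, all these points miss $R_{2\kappa}(B;\omega)$. Then by \eqref{eq:gain}, every longest chain of every $\omega^I$ contains a planted point.

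List the edges of the first longest chain whose points are within $C'd$ of $V$, and truncate the list at $b/\eta$. By hypothesis, no truncation occurs w.o.p. The probability \eqref{eq:plant} is at least a fixed power of $N$. So, w.o.p.\ in the old variables, truncation has planted probability $o(1)$. Lemma \ref{lem:plant} gives $|G|\le b\eta^{-k-2}$ outside an event of probability $O(\eta^q+N^{-p})$. Take the exponent of $\eta$ small, and then take $q$ large.
\end{proof}

\begin{lemma}\label{lem:overlap}
Fix $k$ and a map $\psi(x)=(\pm x_1+a_1,\pm x_2+a_2)$. For all blocks $B$ and $B'$,
\[\big|\{x\in R_k(B):\psi(x)\in R_k(B'),\ \|\psi(x)-x\|_1>6r\}\big|\prec sN^{-\delta}.\]
\end{lemma}
\begin{proof}
\emph{Step 1: small boxes.} We show that disjoint grid boxes $B_1$ and $B_2$ of diameter at most $3r$ satisfy
\begin{equation}\label{eq:small}
|\tilde R_k(B_1)\cap\psi^{-1}\tilde R_k(B_2)|\prec r^{0.95}
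\end{equation}
for every fixed $k$. By Lemma \ref{lem:poisson}(b), it suffices to treat the Poisson process. By Lemma \ref{lem:poisson}(a), our earlier estimates, including Lemma \ref{lem:local}, apply to it on these boxes.

Condition on the points in $B_2$, and put $V=\psi^{-1}\tilde R_k(B_2)$. By Proposition \ref{prop:near}(b), w.o.p.\ $V$ lies within $(k+1)d$ of a set of at most $r^{1.02}$ points. Suppose a longest chain in $B_1$ has $\zeta$ points within $Cd$ of $V$. By Lemma \ref{lem:local}, it is enough to show that $\zeta\prec r^{0.95}$.

At most $3r^{0.95}$ gaps of this chain have diameter greater than $r^{0.05}$, and $d=o(r^{0.05})$. Apply Lemma \ref{lem:reg} with $\eta=r^{-0.05}$. Among any $m+1$ consecutive gaps, one has area at least $\eta$. So at least $c\zeta-Cr^{0.95}$ gaps of area at least $\eta$ lie in the $C'r^{0.05}$-neighborhood $V^+$ of $V$. This set has area $O(r^{1.12})$ and does not depend on the points in $B_1$.

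Add an independent Poisson process of intensity $r^{-0.56}$ on $V^+\cap B_1$. It hits these gaps independently, each with probability at least $r^{-0.61}/2$, and every gap that is hit lengthens the chain. The law of the enlarged process has a density with respect to the original law, with second moment at most $\exp(r^{-1.12}|V^+|)=O(1)$. By the Cauchy--Schwarz inequality, both processes satisfy $|L(B_1)-2|B_1|^{1/2}|\prec r^{1/3}$. Hence
\[\zeta\prec r^{0.95}+r^{0.61+1/3}\le2r^{0.95}.\]
This proves \eqref{eq:small}. By a union bound it holds for all such pairs of boxes at once.

\emph{Step 2: covering the blocks.} If $B$ or $B'$ has area less than $s^2N^{-2\delta}$, the lemma follows from \eqref{eq:lln} and Proposition \ref{prop:near}(b). Otherwise Lemma \ref{lem:gaps} applies to both.

Cut $B$ into $O(s/r)$ strips by the lines $x_1+x_2\in r\mathbb Z$. By \eqref{eq:linear}, a chain has $\prec d$ points within $Cd$ of a line. By Lemma \ref{lem:local}, the same bound holds for the points of $\omega\cap R_k(B)$ within $d$ of it. A $k$-optimal chain has a point, or a corner of $B$, within $d$ on either side of each line that it crosses. The part of the chain between two such points is $k$-optimal in the box they span. So, after rounding to the grid, the part of $R_k(B)$ in each strip is covered by $\prec d^2$ sets $\tilde R_{k+O(1)}(B_1)$ with $\mathrm{diam}\,B_1\le3r$. Cover $R_k(B')$ by boxes $B_2$ in the same way.

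Each $\psi(B_1)$ meets $\prec d^2$ of the boxes $B_2$. If $x\in B_1$, $\psi(x)\in B_2$ and $\|\psi(x)-x\|_1>6r$, then the two boxes are disjoint. By \eqref{eq:small}, the area in the lemma is
\[\prec(s/r)d^4r^{0.95}=sN^{-2\delta}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:torus}]
We expand the terms of \eqref{eq:tele} with $k\ne k'$ once more. Suppose all edges at $1$ and at $k$ are removed from $\mathcal S_{kk'}$. Then $Y_{1k}$ is uniform and independent of everything else in the term. Integrating it out, and then integrating out $X_1$, shows that the term vanishes. Restore the removed edges one at a time.

This writes the derivative as a sum of iterated differences along three kinds of graphs. There are $O(N^5)$ trees with four edges, $O(N^4)$ connected graphs with four edges and four vertices, and $O(N^3)$ triangles. Each difference is bounded by \eqref{eq:term}.

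The trees contribute $\prec N^5(s/n)^4=O(s^4/N^3)$. If an edge of the cycle comes from $D'$, all $j$ points are independent. Such cases contribute $\prec(s/N)^j$.

It remains to treat graphs with $j\in\{3,4\}$ edges whose cycle consists of dyads. Number the points so that $x_{j-1}$ and $x_j$ are on the cycle. The signed differences around a cycle sum to zero on the torus. So $x_j=\psi(x_{j-1})$, where $\psi$ is one of $O(1)$ maps of the form in Lemma \ref{lem:overlap}, determined by $x_1,\dots,x_{j-2}$. We claim that
\begin{equation}\label{eq:cycle}
P\big(x_i\in R(B_i)\text{ for all }i\mid\omega^\circ\big)\prec(s/n)^{j-1}N^{-\delta}.
\end{equation}
The points $x_1,\dots,x_{j-1}$ are i.i.d.\ uniform. For the part with $\|x_j-x_{j-1}\|_1>6r$, integrate Lemma \ref{lem:overlap} over $x_1,\dots,x_{j-2}$. By Fubini's theorem, the values for which it fails have negligible measure w.o.p. For the other part, drop a third edge of the cycle. The remaining edges form a tree, so the probability is $\prec(s/n)^{j-2}r^2/n$. This proves \eqref{eq:cycle}.

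Given $B_1,\dots,B_{j-1}$, the probability in \eqref{eq:cycle} vanishes unless $B_j$ lies in one of $O(1)$ layers. For $j=4$, the sum of $A$ over the contributing blocks is therefore at most $C\|A\|\sum\bar w(i_1,i_2,i_3)\le C$. These graphs contribute $\prec s^3N^{-2-\delta}$.

For a triangle of dyads, the torus example in Section \ref{main} gives $\rho(x_1)\le2\Delta$. By \eqref{eq:w}, contributing blocks whose closest pair is $B_1,B_2$ satisfy $w\le Ce_{i_1}/(1+|i_1-i_2|)$. The sum of $A$ over them is $O(\sigma^{-1}\log^2N)$. The triangles thus contribute $\prec s^2\sigma^{-1}N^{-1-\delta}$.

Since $s\prec N^{2/3+\delta/4}$, every contribution is $\prec N^{-\delta/4}$. By \eqref{eq:approx},
\[P(U\le u)\le P(U'\le u+\sigma)+o(1)\]
uniformly in $u$, and likewise with $U$ and $U'$ exchanged. Finally, $U'$ has the law of $L_n$ and $\sigma=o(n^{1/6})$. The theorem follows from \cite{bdj}.
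\end{proof}

\subsection{Proof of Theorem \ref{thm:square}}
We return to the original coordinates. Here $\ell\asymp\sqrt\lambda$ lies between $cN^{\eps/2}$ and $N^{1-\eps/2}$. Apply the invariance theorem with $\sigma=\ell^{1/3}N^{-\eps/20}$ and with $\eps/20$ in place of $\eps$. Its error tends to zero. So it suffices to treat the decoupled version \eqref{eq:dec}, in which
\begin{gather*}
f_x(y)=\prod_{l=1}^2\big(\ind\{x_l>y_l\}+\ind\{x_l<1-y_l\}\big),\\
f(y)=4(1-y_1)(1-y_2).
\end{gather*}

Put $r_N=N^{-1}\sum_if_{X_i}/f$. Given the samples, the decoupled points have total intensity $nf\cdot(r_N^2+O(1/N))$ on $Q$. As a function of $x$, $f_x(y)$ is a sum of four indicators of rectangles. The empirical process indexed by rectangles is asymptotically equicontinuous \cite{vw}. Since $z_1\to0$, we have, uniformly on $Q$,
\[r_N(y)=r_N(0,y_2)+o_P(N^{-1/2})=1+O_P(N^{-1/2}).\]

We use the following consequence of a result of Roos \cite[Proposition 3.1]{roos}. Suppose independent points have sub-probability densities $g_e$. Their union is within total variation distance $7.8\int\sum_eg_e^2/\sum_eg_e$ of the Poisson process with intensity $\sum_eg_e$. When $r_N\ge1/2$ on $Q$, this distance is $O(|Q|)=o(1)$. We may therefore assume that the points form a Poisson process given the samples.

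Its intensity lies between the multiples $1\pm o_P(N^{-1/2})$ of $nf(y)r_N(0,y_2)^2$. This function is a product of functions of $y_1$ and $y_2$. Increasing changes of the two coordinates make it constant and preserve chains. To find its total mass, note that
\begin{multline*}
\int_0^{z_2}2(1-v)r_N(0,v)\,dv\\
=\frac1N\sum_i\big(\min(V_i,z_2)+\min(1-V_i,z_2)\big),
\end{multline*}
where $V_i$ is the second coordinate of $X_i$. By the central limit theorem, both bounding intensities have total mass
\[\lambda\big(1+2\tau\xi_NN^{-1/2}+o_P(N^{-1/2})\big),\]
where $\xi_N$ is a function of the samples that converges in law to $\xi$.

Apply \cite{bdj} to the two bounding processes, conditionally on the samples. The Poisson number of points changes the centering only by $O_P(1)$. The depth of each has the form
\[2\sqrt\lambda+\lambda^{1/6}\big(\chi_N+\beta_N\xi_N+o_P(1+\beta_N)\big),\]
where the conditional law of $\chi_N$ converges to that of $\chi$. Hence $(\chi_N,\xi_N)$ converges to the independent pair $(\chi,\xi)$. Since depth increases with the intensity, both limits follow. \hfill$\square$

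\end{document}
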